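# Numerics for Backward Stochastic Heat Equations: a Superconvergent Finite Transposition Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semilinear backward stochastic heat equations with a Lipschitz generator and a scalar Brownian motion. We modify the finite transposition method by projecting the generator and solving the linear part exactly. Under the hypotheses of Lü, Wang, Wang and Zhang, which include the $L^2$-regularity of the correction term, and on their space, the temporal term in the squared error falls from $\lambda_n^2\tau$ to $\tau^2$. This order is sharp for the new scheme. Without the regularity hypothesis the term is $O(\tau)$.

We then consider $H_0^1$-valued terminal values that are Lipschitz or Gaussian Sobolev functions of the solution to a heat equation with additive noise. For a bounded class of such data we reach accuracy $\varepsilon$ with $\exp((c+o(1))\log^3(1/\varepsilon))$ unknowns. The constant $c$ is explicit, and no linear space achieves a smaller one on the whole class. The original method needs at least $\exp(c'\varepsilon^{-2})$ unknowns.

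## 1 Introduction

This paper concerns the numerical solution of backward stochastic heat equations, which arise as adjoint equations in the control of stochastic parabolic systems. The finite transposition method of Wang and Zhang (2011) was extended to these equations by Lü, Wang, Wang and Zhang (2021). It uses $n$ eigenfunctions in space, $N$ time steps of length $\tau$, and polynomials of degree at most $M$ in the Brownian increments. Suppose that the generator is Lipschitz and the correction term is $L^2$-regular. The main result of Lü et al. (2021, Theorem 4.3) then bounds the squared error, relative to the spectral Galerkin solution, by

$$
\mathcal C\big[\,\text{terminal error}+\lambda_n^2\tau+\text{chaos truncation error of the generator}\,\big],\tag{1.1}
$$

where $\lambda_n$ is the $n$-th Dirichlet eigenvalue. Three obstacles limit this result:

- The factor $\lambda_n^2$ ties the time step to the spatial resolution. It is removed there only for linear generators and smoother data.
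- The approximations are adapted step processes. These cannot follow even a Brownian motion with a squared error of smaller order than $\tau$.
- The number of unknowns is at least $\binom{N+M-1}{M}$, which is exponentially large when $N$ and $M$ grow together.

Several related estimates are available. In finite dimensions, a squared error of order $\tau$ is known for the Euler method (Zhang, 2004), and higher orders are known for smooth Markovian problems (e.g., Gobet and Labart, 2007; Chassagneux and Crisan, 2014). For the finite transposition method in finite dimensions, Wang, Wang and Zhang (2026a,b) obtain $O(\tau+M^{-r})$ under differentiability assumptions on the data. In infinite dimensions, Li and Xie (2021) analyze Euler semi-discretizations with no factor $\lambda_n^2$. Their squared error is bounded by $\mathcal C\tau$ plus the squared $L^2$-modulus of the correction term, and by $\mathcal C\tau$ alone if that term is left undiscretized.

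The second obstacle shows that a better order requires a change of scheme. We take the *generator* as the unknown element of the finite transposition space, and recover the solution from it by explicit formulas. We prove two results.

1. On the same space and under the same hypotheses, $\lambda_n^2\tau$ is replaced by $\tau^2$, for all $\tau$ below a threshold that depends only on the Lipschitz constant (Theorem 4.2). No Markov structure and no differentiability of the generator are needed. The theorem also covers weighted spaces built from arbitrary Wiener integrals, and bounds their truncation error by the data alone.
2. For the class of data generated by a heat equation with additive noise that is described in Section 5, suitable weighted spaces have quasi-polynomial dimension. The logarithm of this dimension is asymptotically the least possible among all linear spaces, including the constant (Theorem 5.1).

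Several ingredients are borrowed. Taking the nonlinearity as the unknown, and gaining accuracy by applying the exact linear solution operator, are devices from integral equations (Sloan, 1976; Kumar and Sloan, 1987). Bases with explicit conditional expectations and martingale integrands appear in Bender and Steiner (2012), Briand and Labart (2014), and Diaz-Lozano and Di Nunno (2025). The last paper also separates the Gaussian variables from the time grid. Measuring smoothness by Gaussian decoupling, which is stable under Lipschitz maps, follows Geiss and Ylinen (2021). The sources used in Section 5 are given there.

The scope is restricted in three ways. Firstly, the filtration is generated by one Brownian motion. Secondly, as in (1.1), the expectations that define the coefficients are taken exactly, so we count unknowns and not arithmetic operations. Thirdly, the forward equation in Section 5 does not depend on the backward one.

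Section 2 introduces the equation, and Section 3 constructs the spaces. Section 4 defines the method and proves its rate of convergence. Section 5 determines the number of unknowns.

## 2 Backward stochastic heat equations and transposition solutions

We first fix notation. Let $W$ be a real Brownian motion on $[0,T]$, with augmented natural filtration $\{\mathcal F_t\}$, and write $\mathbb E_t=\mathbb E(\cdot\,|\,\mathcal F_t)$. For a square integrable $\mathcal F_T$-measurable $\eta$, define $\mathcal K_t\eta$ by

$$\eta=\mathbb E\eta+\int_0^T\mathcal K_t\eta\,dW(t).$$

Let $D\subset\mathbb R^d$ be a bounded domain with $C^2$ boundary, and let $H=L^2(D)$, with norm $\|\cdot\|$. Let $A$ be the Dirichlet Laplacian, with orthonormal eigenbasis $A\phi_i=-\lambda_i\phi_i$, where $0<\lambda_1\le\lambda_2\le\cdots$. Put $\|v\|_s^2=\sum_i\lambda_i^s\langle v,\phi_i\rangle^2$, so that $\|\cdot\|_1$ is the norm of $H_0^1(D)$. Let $\Pi_n$ be the orthogonal projection onto $\mathbb S_n=\operatorname{span}\{\phi_1,\dots,\phi_n\}$.

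For a separable Hilbert space $\mathcal X$, let $L^2_{\mathbb F}(0,T;\mathcal X)$ be the space of square integrable progressively measurable processes. For $f$ in this space, and for a pair $U=(z,Z)$, set

$$
|f|_\beta^2=\mathbb E\int_0^Te^{\beta t}\|f(t)\|^2dt,\qquad |f|=|f|_0,
$$

$$
\|U\|_{\mathcal E}^2=\mathbb E\sup_{t\le T}\|z(t)\|^2+\mathbb E\int_0^T\big(\|z(t)\|_1^2+\|Z(t)\|^2\big)dt .
$$

For $N\in\mathbb N$, let $\tau=T/N$, $t_k=k\tau$ and $I_k=[t_k,t_{k+1})$.

We consider the equation

$$
dz=\big(-Az+F(t,y(t),z,Z)\big)dt+Z\,dW,\qquad z(T)=\xi,\tag{2.1}
$$

where $y$ is a given process. The first assumption below is in force throughout. The second is used only where it is stated.

**(A1)** $\xi\in L^2_{\mathcal F_T}(\Omega;H)$ and $y\in L^2_{\mathbb F}(0,T;H)$. The map $F:[0,T]\times H^3\to H$ is Borel, $F(\cdot,0)\in L^2(0,T;H)$, and $\|F(t,a)-F(t,b)\|\le C_F\|a-b\|$ for all $t,a,b$.

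**(A2)** There is $C_0$ such that $\|F(t,a)-F(s,a)\|\le C_0|t-s|^{1/2}(1+\|a\|)$ for all $s,t,a$, and

$$
\sum_{k=0}^{N-1}\mathbb E\int_{I_k}\big(\|y(t)-y(t_k)\|^2+\|Z(t)-Z(t_k)\|^2\big)dt\le C_0\tau .
$$

**Remark 2.1.** The two assumptions of Lü et al. (2021) imply (A1) and (A2) with $y=0$. Their $H_0^1$-regularity of $\xi$ and $F(\cdot,0)$ is not required here.

In Sections 2–4, $\mathcal C$ denotes constants that depend only on $T$, $C_F$ and $\lambda_1$. Constants $\mathcal C'$ may also depend on $C_0$, $\mathbb E\|\xi\|^2$, $|y|$ and $|F(\cdot,0)|$. We fix

$$\beta=2+12C_F^2.$$

For $f\in L^2_{\mathbb F}(0,T;H)$, let $\mathcal S(\xi,f)=(z,Z)$ be the solution of the linear equation $dz=(-Az+f)dt+Z\,dW$, $z(T)=\xi$. It is given by (Hu and Peng, 1991)

$$
\begin{aligned}
z(t)&=e^{(T-t)A}\mathbb E_t\xi-\int_t^Te^{(s-t)A}\mathbb E_tf(s)\,ds,\\
Z(t)&=e^{(T-t)A}\mathcal K_t\xi-\int_t^Te^{(s-t)A}\mathcal K_tf(s)\,ds .
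\end{aligned}\tag{2.2}
$$

It is also the transposition solution (Lü and Zhang, 2014). In particular, it is the only pair in $L^2_{\mathbb F}(0,T;H^2)$, where $H^2=H\times H$, such that

$$
\mathbb E\langle\varphi(T),\xi\rangle=\mathbb E\int_0^T\big(\langle\varphi,f\rangle+\langle v_1,z\rangle+\langle v_2,Z\rangle\big)dt\tag{2.3}
$$

for all $v_1,v_2\in L^2_{\mathbb F}(0,T;H)$. Here $\varphi$ solves

$$
d\varphi=(A\varphi+v_1)dt+v_2\,dW,\qquad\varphi(0)=0.\tag{2.4}
$$

**Lemma 2.1.** *The pair $U=\mathcal S(\xi,f)$ satisfies*

$$
\|U\|_{\mathcal E}^2\le\mathcal C\Big(\mathbb E\|\xi\|^2+\mathbb E\int_0^T\|f\|_{-1}^2dt\Big),\tag{2.5}
$$

$$
|U|_\beta^2\le e^{\beta T}\mathbb E\|\xi\|^2+\frac2\beta|f|_\beta^2.\tag{2.6}
$$

*Proof.* By spectral truncation, it suffices to treat data with values in some $\mathbb S_n$. Itô's formula gives

$$
d\|z\|^2=\big(2\|z\|_1^2+\|Z\|^2+2\langle z,f\rangle\big)dt+2\langle z,Z\rangle dW .
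$$

For (2.5), use $2|\langle z,f\rangle|\le\|z\|_1^2+\|f\|_{-1}^2$, take expectations, and then apply the Burkholder–Davis–Gundy inequality. For (2.6), differentiate $e^{\beta t}\|z\|^2$ and use $2|\langle z,f\rangle|\le\frac\beta2\|z\|^2+\frac2\beta\|f\|^2$ together with $\beta\ge2$. ∎

By (2.6), the map $U\mapsto\mathcal S(\xi,F(\cdot,y,U))$ is a contraction. From now on, $U=(z,Z)$ denotes its fixed point, which is the solution of (2.1), and $f=F(\cdot,y,U)$. Lemma 2.1 gives

$$
\|U\|_{\mathcal E}^2+|f|^2\le\mathcal C\big(\mathbb E\|\xi\|^2+|y|^2+|F(\cdot,0)|^2\big).\tag{2.7}
$$

## 3 Weighted spaces of finite transposition

Choose arbitrary functions $h_1,\dots,h_J\in L^2(0,T)$ and weights $0<w_1\le\dots\le w_J$. Put $X_j(t)=\int_0^th_j\,dW$ and $X=(X_1,\dots,X_J)$. For $r\ge0$, define

$$
\mathcal P_r(t;\mathcal X)=\operatorname{span}\Big\{v\prod_{j=1}^JX_j(t)^{\alpha_j}\ \Big|\ v\in\mathcal X,\ \alpha\in\mathbb N_0^J,\ \alpha\cdot w\le r\Big\}.
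$$

The *finite transposition space* is

$$
\mathbb H=\Big\{\sum_{k=0}^{N-1}\chi_{I_k}\eta_k\ \Big|\ \eta_k\in\mathcal P_1(t_k;\mathbb S_n)\Big\}.\tag{3.1}
$$

Let $P$ be the orthogonal projection of $L^2_{\mathbb F}(0,T;H)$ onto $\mathbb H$. Let $P_\tau$ be the orthogonal projection onto all adapted step processes, so that $P_\tau q=\tau^{-1}\mathbb E_{t_k}\int_{I_k}q\,ds$ on $I_k$.

**Remark 3.1.** For $J=N$, $h_j=\chi_{I_{j-1}}$ and $w_j=1/M$, the space (3.1) is the space $\mathbb H_{N,M}(\mathbb S_n)$ of Lü et al. (2021). We call it the *standard space*.

Let $Q_{r,t}$ be the orthogonal projection of $L^2_{\mathcal F_T}(\Omega;\mathcal X)$ onto $\mathcal P_r(t;\mathcal X)$. It is determined by the Gram matrix of finitely many monomials, which is continuous in $t$. Hence $q(\cdot)\mapsto Q_{r,\cdot}\,q(\cdot)$ maps $L^2_{\mathbb F}(0,T;\mathcal X)$ into itself. For $\eta\in L^2_{\mathcal F_t}(\Omega;\mathcal X)$, set

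$$
\mathsf d_{r,t}(\eta)^2=\mathbb E\|\eta-Q_{r,t}\eta\|^2,\qquad[\eta]_t^2=\int_0^\infty e^{-r}\,\mathsf d_{r,t}(\eta)^2\,dr .
$$

Since $\mathsf d_{r,t}(\eta)$ is nonincreasing in $r$, we have

$$
\mathsf d_{1,t}(\eta)^2\le2[\eta]_t^2.\tag{3.2}
$$

The next two lemmas explain the use of this average. The linear equation preserves each polynomial space, while Lipschitz maps act boundedly on the seminorm $[\cdot]_t$.

**Lemma 3.1.** *Let $\eta\in\mathcal P_r(s;H)$. Then $\mathbb E_t\eta\in\mathcal P_r(t;H)$ for all $t\le s$, and $\mathcal K_t\eta\in\mathcal P_r(t;H)$ for a.e. $t\le s$. Consequently, if $\zeta\in\mathcal P_r(T;H)$ and $q\in L^2_{\mathbb F}(0,T;H)$ satisfies $q(t)\in\mathcal P_r(t;H)$ a.e., then $\mathcal S(\zeta,q)(t)\in\mathcal P_r(t;H^2)$ a.e.*

*Proof.* Write $\eta=p(X(s))$, with $p$ of weighted degree at most $r$, and put $p_t(x)=\mathbb E\,p(x+X(s)-X(t))$. Independence of increments and Itô's formula give

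$$
\mathbb E_t\eta=p_t(X(t)),\qquad\mathcal K_t\eta=\sum_{j=1}^Jh_j(t)\,\partial_jp_t(X(t)).\tag{3.3}
$$

Every monomial of $p_t$ or $\partial_jp_t$ divides a monomial of $p$, which proves the first claim. The second follows from (2.2), because $\mathcal P_r(t;H)$ is closed and invariant under the semigroup. ∎

**Lemma 3.2.** *Let $t>0$, let $\eta\in L^2_{\mathcal F_t}(\Omega;\mathcal X)$, and let $g:\mathcal X\to H$.*

(i) *If $g$ is Lipschitz, then $[g(\eta)]_t\le\operatorname{Lip}(g)\,[\eta]_t$.*

(ii) *If $\eta-\mathbb E\eta$ is a Wiener integral, $g\in C^1(\mathcal X;H)$ and $g(\eta)$ is square integrable, then $[g(\eta)]_t^2\le2\,\mathbb E\|g'(\eta)\|_{\mathcal L(\mathcal X;H)}^2\,[\eta]_t^2$.*

*Proof.* Apply the Gram–Schmidt procedure to $h_1,\dots,h_J$ in $L^2(0,t)$, in this order, skipping any function that depends linearly on its predecessors. Give the vector obtained from $h_j$ the weight $w_j$. Complete these vectors to an orthonormal basis, and give the added vectors the weight $\infty$. The Wiener integrals $G=(G_j)$ of the basis are independent standard normal variables that generate $\mathcal F_t$.

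The change of variables between the $X_j(t)$ and the $G_j$ of finite weight is triangular in both directions, and the weights are nondecreasing. Therefore $\mathcal P_r(t;\mathbb R)$ is spanned by the normalized Hermite polynomials $\mathsf H_\alpha(G)$ with $\alpha\cdot w\le r$, where $0\cdot\infty=0$.

Write $\eta=\Phi(G)=\sum_\alpha\eta_\alpha\mathsf H_\alpha(G)$. Let $\widetilde G$ be an independent copy of $G$, and set

$$
a_j=\arccos e^{-w_j},\qquad G_j^\theta=\cos(\theta a_j)G_j+\sin(\theta a_j)\widetilde G_j,\qquad\eta^\theta=\Phi(G^\theta).
$$

Mehler's formula gives $\mathbb E\langle\eta,\eta^1\rangle=\sum_\alpha e^{-\alpha\cdot w}\|\eta_\alpha\|^2$. Thus

$$
[\eta]_t^2=\sum_\alpha(1-e^{-\alpha\cdot w})\|\eta_\alpha\|^2=\tfrac12\,\mathbb E\|\eta-\eta^1\|^2.\tag{3.4}
$$

Since $g(\eta)^1=g(\eta^1)$, assertion (i) follows.

For (ii) we use the rotation argument of Maurey and Pisier (Pisier, 1986). Now $\eta^\theta=\mathbb E\eta+\sum_j\eta_jG_j^\theta$. This path is smooth in $\theta$, because the $a_j$ take finitely many values. For each $\theta$, the variable $\eta^\theta$ has the law of $\eta$ and is independent of $\partial_\theta\eta^\theta$. Since $a^2\le\frac{\pi^2}4(1-\cos a)$ on $[0,\pi/2]$,

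$$
\mathbb E\|\partial_\theta\eta^\theta\|^2=\sum_ja_j^2\|\eta_j\|^2\le\tfrac{\pi^2}4[\eta]_t^2 .
$$

Inserting $g(\eta^1)-g(\eta)=\int_0^1g'(\eta^\theta)\partial_\theta\eta^\theta\,d\theta$ into (3.4) gives (ii), with constant $\pi^2/8\le2$. ∎

## 4 Finite transposition method with a projected generator

Let $\xi^\pi\in\mathcal P_1(T;\mathbb S_n)$ be an approximation of $\xi$. We seek the numerical solution in the finite dimensional space

$$\mathbb U=\mathcal S\big(\mathcal P_1(T;\mathbb S_n)\times\mathbb H\big).$$

**Definition 4.1.** A pair $U^\pi=(z^\pi,Z^\pi)\in\mathbb U$ is a *finite transposition solution with projected generator* if, for all $v_1,v_2$ and $\varphi$ as in (2.4),

$$
\mathbb E\langle\varphi(T),\xi^\pi\rangle=\mathbb E\int_0^T\big(\langle P\varphi,F(t,y,U^\pi)\rangle+\langle v_1,z^\pi\rangle+\langle v_2,Z^\pi\rangle\big)dt .
$$

As in the original method, the generator is tested only against elements of $\mathbb H$. The difference is that the forward equation is not discretized. By (2.3), the definition is equivalent to

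$$
U^\pi=\mathcal S(\xi^\pi,f^\pi),\qquad f^\pi=PF(\cdot,y,U^\pi).\tag{4.1}
$$

### 4.1 Solvability and computation of the coefficients

**Theorem 4.1.** *Assume (A1) and $\tau\le1/\beta$. Then (4.1) has exactly one solution.*

*Proof.* The operator $P$ acts on each $I_k$ separately, as an orthogonal projection. Hence $|Pq|_\beta^2\le e^{\beta\tau}|q|_\beta^2$. By (2.6), any two pairs $V,\widetilde V$ satisfy

$$
\big|\mathcal S\big(0,P[F(\cdot,y,V)-F(\cdot,y,\widetilde V)]\big)\big|_\beta^2\le\frac{2eC_F^2}\beta|V-\widetilde V|_\beta^2\le\frac12|V-\widetilde V|_\beta^2.\tag{4.2}
$$

The contraction principle applies. ∎

The system is solved backward, one interval at a time. Let $f_k$ be the value of $f^\pi$ on $I_k$, and let $\{e_{k,i}\}_i$ be an orthonormal basis of $\mathcal P_1(t_k;\mathbb S_n)$. For $t\in I_k$, (2.2) gives

$$
\begin{aligned}
z^\pi(t)&=e^{(t_{k+1}-t)A}\,\mathbb E_tz^\pi(t_{k+1})-\int_0^{t_{k+1}-t}e^{sA}f_k\,ds,\\
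Z^\pi(t)&=e^{(t_{k+1}-t)A}\,\mathcal K_tz^\pi(t_{k+1}),\\
f_k&=\sum_i\Big(\frac1\tau\,\mathbb E\int_{I_k}\big\langle F(s,y(s),U^\pi(s)),e_{k,i}\big\rangle ds\Big)e_{k,i}.
\end{aligned}
$$

By induction, $z^\pi(t_{k+1})\in\mathcal P_1(t_{k+1};\mathbb S_n)$, so (3.3) makes $\mathbb E_t$ and $\mathcal K_t$ explicit. Once $\xi^\pi$ is given, there are $\dim\mathbb H$ scalar unknowns. On the standard space, this is no more than in the original method.

### 4.2 Rate of convergence

The gain in order comes from the following estimate, which is uniform over the spectrum of $A$.

**Lemma 4.1.** *If $q\in L^2_{\mathbb F}(0,T;H)$ and $P_\tau q=0$, then $\|\mathcal S(0,q)\|_{\mathcal E}^2\le\mathcal C\tau|q|^2$.*

*Proof.* Spectral projections commute with $P_\tau$, so we may treat the modes with $\lambda_i>1/\tau$ and those with $\lambda_i\le1/\tau$ separately. For the first group, $\|q\|_{-1}^2\le\tau\|q\|^2$, and (2.5) applies.

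Suppose now that $q$ contains only modes with $\lambda_i\le1/\tau$. The variable $\eta_k=\int_{I_k}q\,dt$ satisfies $\mathbb E_{t_k}\eta_k=0$. Hence $\eta_k=\int_{I_k}\Theta\,dW$ for an adapted process $\Theta$, and

$$|\Theta|^2=\sum_k\mathbb E\|\eta_k\|^2\le\tau|q|^2.$$

The process $Y(t)=\int_0^tq\,ds-\int_0^t\Theta\,dW$ vanishes at every grid point, and on $I_k$ it equals $\int_{t_k}^tq\,ds-\mathbb E_t\eta_k$. Doob's inequality yields

$$
\mathbb E\sup_{t\in I_k}\|Y(t)\|^2\le9\tau\,\mathbb E\int_{I_k}\|q\|^2dt .
$$

Since $\|Y\|_1^2\le\tau^{-1}\|Y\|^2$, summing over $k$ gives $\|(Y,-\Theta)\|_{\mathcal E}^2\le19\tau|q|^2$. Finally, $(Y,-\Theta)=\mathcal S(0,q+AY)$, so that

$$
\mathcal S(0,q)=(Y,-\Theta)-\mathcal S(0,AY).
$$

As $\|AY\|_{-1}=\|Y\|_1$, estimate (2.5) finishes the proof. ∎

Next we show that the generator inherits the polynomial approximability of the data.

**Lemma 4.2.** *Under (A1), for every choice of the functions $h_j$ and the weights $w_j$,*

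$$
\int_0^T[f(t)]_t^2\,dt\le\mathcal C\Big([\xi]_T^2+\int_0^T[y(t)]_t^2\,dt\Big).
$$

*Proof.* By Lemma 3.1, the pair $\mathcal S(Q_{r,T}\xi,Q_{r,\cdot}f(\cdot))$ lies in $\mathcal P_r(t;H^2)$ for a.e. $t$. Applying (2.6) to its difference from $U$, we obtain

$$
\int_0^Te^{\beta t}\mathsf d_{r,t}(U(t))^2dt\le e^{\beta T}\mathsf d_{r,T}(\xi)^2+\frac2\beta\int_0^Te^{\beta t}\mathsf d_{r,t}(f(t))^2dt .
$$

Put $\mathcal N(q)=\int_0^Te^{\beta t}[q(t)]_t^2dt$, which is at most $|q|_\beta^2$ and hence finite. Integration against $e^{-r}dr$ gives

$$\mathcal N(U)\le e^{\beta T}[\xi]_T^2+\frac2\beta\mathcal N(f).$$

By Lemma 3.2(i), $\mathcal N(f)\le C_F^2(\mathcal N(y)+\mathcal N(U))$. Since $2C_F^2/\beta\le1/6$, the claim follows. ∎

We can now state the main result. Let $\Gamma_M$ be the projection onto the Wiener chaoses of order at most $M$.

**Theorem 4.2.** *Assume (A1) and $\tau\le1/\beta$.*

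(i) *For every space (3.1),*

$$
\|U-U^\pi\|_{\mathcal E}^2\le\mathcal C\Big[\mathbb E\|\xi-\xi^\pi\|^2+\tau|f-P_\tau f|^2+\frac{|f-\Pi_nf|^2}{\lambda_{n+1}}+\mathcal R\Big],\tag{4.3}
$$

*where*

$$
\mathcal R=\int_0^T\mathsf d_{1,t}(f(t))^2dt\le\mathcal C\Big([\xi]_T^2+\int_0^T[y(t)]_t^2dt\Big).\tag{4.4}
$$

(ii) *The term $\tau|f-P_\tau f|^2$ is at most $\tau|f|^2$. If (A2) holds, it is at most $\mathcal C'\tau^2$.*

(iii) *If (A2) holds, $y=0$ and $\mathbb H$ is the standard space, then*

$$
\|U-U^\pi\|_{\mathcal E}^2\le\mathcal C'\Big[\mathbb E\|\xi-\xi^\pi\|^2+\tau^2+|f-\Gamma_Mf|^2+\frac{|f-\Pi_nf|^2}{\lambda_{n+1}}\Big].\tag{4.5}
$$

*Proof.* We divide the argument into four steps.

**Step 1.** We reduce the problem to a linear one. Put $R=\mathcal S(\xi-\xi^\pi,f-Pf)$. By (4.1),

$$
U-U^\pi=R+\mathcal S\big(0,P[F(\cdot,y,U)-F(\cdot,y,U^\pi)]\big).
$$

From (4.2) we get $|U-U^\pi|_\beta\le(1-2^{-1/2})^{-1}|R|_\beta$. By (2.5), the last term of the identity has $\mathcal E$-norm at most $\mathcal C|U-U^\pi|$. Therefore

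$$
\mathcal C^{-1}\|R\|_{\mathcal E}\le\|U-U^\pi\|_{\mathcal E}\le\mathcal C\|R\|_{\mathcal E}.\tag{4.6}
$$

**Step 2.** We prove (i). Define $\bar f=\tau^{-1}\int_{I_k}Q_{1,t_k}f(s)\,ds$ on $I_k$. Then $Pf=\Pi_n\bar f$, and

$$
f-Pf=(f-\Pi_nf)+\Pi_n(f-P_\tau f)+\Pi_n(P_\tau f-\bar f).
$$

For the first term, use (2.5) and $\|f-\Pi_nf\|_{-1}^2\le\lambda_{n+1}^{-1}\|f-\Pi_nf\|^2$. For the second term, use Lemma 4.1.

For the third term, note that $\mathbb E_{t_k}-Q_{1,t_k}$ is an orthogonal projection. By Lemma 3.1, it vanishes on $\mathcal P_1(s;H)$ for $s\ge t_k$. Hence

$$
\mathbb E\|(\mathbb E_{t_k}-Q_{1,t_k})f(s)\|^2\le\mathsf d_{1,s}(f(s))^2,\qquad s\in I_k .
$$

Averaging over $I_k$ and summing gives $|P_\tau f-\bar f|^2\le\mathcal R$. Now (2.5) and (4.6) yield (4.3). The inequality in (4.4) follows from (3.2) and Lemma 4.2.

**Step 3.** We prove (ii). The first claim holds because $P_\tau$ is an orthogonal projection. For the second, let $\hat z$ be the part of $z$ in the modes with $\lambda_i\le1/\tau$. Then $|z-\hat z|^2\le\tau\,\mathbb E\int_0^T\|z\|_1^2dt$ and $\tau\|A\hat z\|^2\le\|z\|_1^2$. For $t\in I_k$, the equation gives

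$$
\mathbb E\|\hat z(t)-\hat z(t_k)\|^2\le3\,\mathbb E\int_{I_k}\big(\|z\|_1^2+\tau\|f\|^2+\|Z\|^2\big)ds .
$$

Integrating in $t$, summing over $k$ and using (2.7), we find $|z-P_\tau z|^2\le\mathcal C'\tau$. Together with (A2), this shows that $V=(y,z,Z)$ satisfies $|V-P_\tau V|^2\le\mathcal C'\tau$.

The process equal to $F(t_k,P_\tau V)$ on each $I_k$ is an adapted step process. Comparing $f$ with it gives

$$
|f-P_\tau f|\le C_F|V-P_\tau V|+C_0\tau^{1/2}\big(T^{1/2}+|V|\big)\le\mathcal C'\tau^{1/2}.
$$

**Step 4.** We prove (iii). For the standard space, $Q_{1,t}=\Gamma_M\mathbb E(\cdot\,|\,X(t))$. Hence

$$
\mathcal R\le|f-\Gamma_Mf|^2+\int_0^T\mathbb E\big\|f(t)-\mathbb E(f(t)\,|\,X(t))\big\|^2dt .
$$

Apply Lemma 4.2 with the same $h_j$ and with all weights equal to $\delta$, and let $\delta\downarrow0$. By (3.4), $[\eta]_t^2$ decreases to $\mathbb E\|\eta-\mathbb E(\eta\,|\,X(t))\|^2$. The last integral is therefore at most

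$$
\mathcal C\,\mathbb E\|\xi-\mathbb E(\xi\,|\,X(T))\|^2\le\mathcal C\,\mathbb E\|\xi-\xi^\pi\|^2 .
$$

Combining this with (i) and (ii) proves (4.5). ∎

**Remark 4.1.** The last term in (4.5) appears because we compare with the solution of (2.1) itself. It is always $O(\lambda_{n+1}^{-1})$, and it is $O(\lambda_{n+1}^{-2})$ if $f\in L^2_{\mathbb F}(0,T;H_0^1(D))$.

The proof also applies with $H$ replaced by $\mathbb S_n$, that is, to the Galerkin system, and then this term vanishes. With (A2) imposed on that system, the result is (1.1) with $\tau^2$ in place of $\lambda_n^2\tau$, in a stronger norm. As in (1.1), the terminal error on the standard space depends on $N$ and may decay more slowly than $\tau^2$. For a general space (3.1), the $h_j$ and $w_j$ can be chosen independently of the time grid.

**Remark 4.2.** The order $\tau^2$ is sharp for this scheme, and adapted step processes cannot attain it. Take the standard space, $F=-\lambda_1z$ and $\xi=\xi^\pi=W(T)\phi_1$. Then $z=W\phi_1$ and $Z=\phi_1$, and every term on the right of (4.5) other than $\tau^2$ vanishes.

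On $I_k$ we have $f-Pf=-\lambda_1(W(t)-W(t_k))\phi_1$. By (2.2), the second component of $R$ equals $(1-e^{-\lambda_1(t_{k+1}-t)})\phi_1$ there. So (4.6) gives $\|U-U^\pi\|_{\mathcal E}^2\ge c\tau^2$. On the other hand, every adapted step process $\tilde z$ satisfies $|z-\tilde z|^2\ge T\tau/2$.

## 5 Number of unknowns for data driven by a stochastic heat equation

In control problems, the data of the adjoint equation are functions of a forward state. As an application, we take the state of a heat equation with additive noise:

$$
y(t)=e^{tA}y_0+\int_0^te^{(t-s)A}\sigma\,dW(s),\qquad\xi=g(y(T)).
$$

Fix $y_0\in H$, $\gamma\ge0$ and a generator $F$ as in (A1). Let $\mathcal D_\gamma$ be the class of pairs $(\sigma,g)$, with $g:H\to H$, such that:

- $\|\sigma\|_\gamma\le1$ and $\mathbb E\|g(y(T))\|_1^2\le1$;
- either $\operatorname{Lip}(g)\le1$, or $g\in C^1(H;H)$ and $\mathbb E\|g'(y(T))\|_{\mathcal L(H)}^2\le1$.

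Assumption (A2) is not used in this section. Constants may now depend on $T,D,F,y_0$ and $\gamma$. Put

$$
\vartheta=\frac{1+\gamma}2,\qquad c_\gamma=\frac{2}{3\pi^2\vartheta}=\frac4{3\pi^2(1+\gamma)} .
$$

**Theorem 5.1.** *The following assertions hold as $\varepsilon\downarrow0$.*

(i) *There are spaces (3.1) such that, with $\xi^\pi=\Pi_nQ_{1,T}\xi$, we have $\|U-U^\pi\|_{\mathcal E}\le\varepsilon$ for all $(\sigma,g)\in\mathcal D_\gamma$, and*

$$
\log(\dim\mathbb H+\dim\mathbb U)\le(c_\gamma+o(1))\log^3(1/\varepsilon).
$$

(ii) *There is a fixed $\sigma$, with $\|\sigma\|_\gamma\le1$, that has the following property. Let $\mathbb Y$ be a linear subspace of $L^2_{\mathbb F}(0,T;H^2)$ such that $\inf_{V\in\mathbb Y}|U-V|\le\varepsilon$ for every $g$ with $(\sigma,g)\in\mathcal D_\gamma$. Then*

$$
\log\dim\mathbb Y\ge(c_\gamma-o(1))\log^3(1/\varepsilon).
$$

(iii) *Suppose that a standard space contains, for each $(\sigma,g)\in\mathcal D_\gamma$, a process $\tilde z$ with $\sup_{t<T}\mathbb E\|z(t)-\tilde z(t)\|^2\le\varepsilon^2$. Then its dimension is at least $\exp(c\varepsilon^{-2})$, for some $c>0$.*

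The proof rests on approximation by exponential sums, with exponents distributed as in Newman (1964) and Ganelius (1976). Root-exponential decay for Gramians of analytic semigroups is known (Opmeer, 2015), and Lazar and Zuazua (2024) give upper and lower bounds for the heat equation. The optimality of weighted Hermite spaces on Gaussian Sobolev balls is shown in Adcock, Griebel and Maier (2024). Here we need nested spaces that serve at all times simultaneously, with matching constants in both directions, so we prove the required versions.

Let $\psi(u)=\log\coth(|u|/2)$. This function is even, decreasing in $|u|$, and exponentially small at infinity. It satisfies $\psi(u)\le\log(1+2/|u|)$ and $\int_{\mathbb R}\psi=\pi^2/2$.

We use the classical Müntz distance formula (Borwein and Erdélyi, 1995, Section 4.2), in which repeated exponents are obtained by confluence. For $\lambda>0$ and finitely many distinct $\mu_j>0$ with multiplicities $m_j$,

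$$
\begin{aligned}
&\operatorname{dist}_{L^2(0,\infty)}\big(e^{-\lambda s},\operatorname{span}\{s^pe^{-\mu_js}\mid 0\le p<m_j\}\big)\\
&\quad=\frac1{\sqrt{2\lambda}}\prod_j\Big|\frac{\lambda-\mu_j}{\lambda+\mu_j}\Big|^{m_j}
=\frac1{\sqrt{2\lambda}}\exp\Big(-\sum_jm_j\,\psi\big(\log(\lambda/\mu_j)\big)\Big).
\end{aligned}\tag{5.1}
$$

**Lemma 5.1.** *Let $\kappa>2/\pi^2$. There are subspaces $\{0\}=V_0\subset V_1\subset\cdots$ of $L^2(0,T)$ such that $\dim V_l\le\kappa l^2/(2\vartheta)+\mathcal C_\kappa l$ and*

$$
\operatorname{dist}_{L^2(0,t)}\big(e^{-\lambda(t-\cdot)},V_l\big)\le\lambda_1^{-\vartheta}\lambda^{\gamma/2}e^{-l}\qquad\text{for all }\lambda\ge\lambda_1,\ t\le T,\ l\ge0.
$$

*Proof.* The case $l=0$ is immediate. Choose $0<\delta<B$ with $\int_{\delta<|v|<B}\psi\ge1/\kappa$. By the monotonicity of $\psi$,

$$
\delta\sum_{j\in\mathbb Z,\ |u-j\delta|\le B}\psi(u-j\delta)\ge\frac1\kappa\qquad\text{for every }u\in\mathbb R.\tag{5.2}
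$$

For $l\ge1$ and integers $j\ge-B/\delta$, put

$$
\mu_j=\lambda_1e^{j\delta},\qquad m_{l,j}=\big\lceil\kappa\delta\,(l+\vartheta B-\vartheta j\delta)_+\big\rceil,
$$

and let $V_l=\operatorname{span}\{s^pe^{\mu_js}\mid 0\le p<m_{l,j}\}$. These spaces are nested. Only $O(l)$ of the $m_{l,j}$ are nonzero, and comparing their sum with an integral gives the bound on $\dim V_l$.

Let $u=\log(\lambda/\lambda_1)\ge0$. If $|u-j\delta|\le B$, then $j\ge-B/\delta$ and $m_{l,j}\ge\kappa\delta(l-\vartheta u)_+$. Hence (5.2) gives

$$\sum_jm_{l,j}\psi(u-j\delta)\ge l-\vartheta u.$$

For every $t$, the substitution $s\mapsto t-s$ turns $V_l$ into $\operatorname{span}\{s^pe^{-\mu_js}\mid p<m_{l,j}\}$. By (5.1), the distance in question is at most $(2\lambda)^{-1/2}(\lambda/\lambda_1)^\vartheta e^{-l}$. ∎

**Lemma 5.2.** *There is $\sigma$, with $\|\sigma\|_\gamma\le1$, such that the eigenvalues $s_1^2\ge s_2^2\ge\cdots$ of the covariance operator of $y(T)$ satisfy*

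$$s_K\ge cK^{-\mathcal C}e^{-\pi\sqrt{\vartheta K}}\qquad\text{for all }K\ge1.$$

*Proof.* **Step 1.** We select suitable eigenvalues of $-A$. Fix a nonzero $\chi\in C_c^\infty(D)$. For $\mu\ge1$, the function $v=\chi e^{\mathrm i\sqrt\mu\,x_1}$ satisfies $\|(A+\mu)v\|\le\mathcal C\sqrt\mu\,\|v\|$. Therefore some $\lambda_i$ lies within $\mathcal C\sqrt\mu$ of $\mu$.

Let $a=\pi/\sqrt\vartheta$, and apply this fact to $\mu=K^4e^{a(\sqrt K-\sqrt j)}$ for $j=1,\dots,K$. The relative errors are $O(K^{-2})$. So for all $K\ge K_0$, with some $K_0\ge2$, there are eigenvalues

$$
\nu_j=K^4e^{a(\sqrt K-\sqrt{x_j})}\ge K^4/2,\qquad|x_j-j|\le\tfrac14,\qquad j=1,\dots,K .
$$

They are distinct. Let $E_K$ be a set of $K$ indices $i$ whose eigenvalues $\lambda_i$ are these numbers.

**Step 2.** We show that the functions $p_j(s)=\nu_j^{-\gamma/2}e^{-\nu_js}$ are quantitatively independent. Fix $j$, and put $\Psi(x)=\psi(a(\sqrt x-\sqrt{x_j}))$. This function increases on $(0,x_j)$ and decreases on $(x_j,\infty)$.

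For $i\ge j+2$, the value $\Psi(x_i)$ is at most the integral of $\Psi$ over $(i-\frac54,i-\frac14)$. For $i\le j-2$, it is at most the integral over $(i+\frac14,i+\frac54)$. These intervals are disjoint. For $|i-j|=1$ we have $|\sqrt{x_i}-\sqrt{x_j}|\ge1/(5\sqrt K)$, so that $\Psi(x_i)\le\mathcal C\log K$. The substitution $v=a(\sqrt x-\sqrt{x_j})$ now gives

$$
\sum_{i\ne j}\Psi(x_i)\le\mathcal C\log K+\frac2a\int_{\mathbb R}\psi(v)\Big(\sqrt{x_j}+\frac{|v|}a\Big)dv\le\mathcal C\log K+a\vartheta\sqrt{x_j},
$$

where we used $\pi^2/a=a\vartheta$. By (5.1), the distance in $L^2(0,\infty)$ from $p_j$ to the span of the other $p_i$ equals

$$
2^{-1/2}\nu_j^{-\vartheta}\exp\Big(-\sum_{i\ne j}\Psi(x_i)\Big)\ge\Delta_K:=K^{-\mathcal C}e^{-\pi\sqrt{\vartheta K}} .
$$

Hence $\|\sum_jb_jp_j\|_{L^2(0,\infty)}\ge\Delta_K|b|/\sqrt K$ for all $b\in\mathbb R^K$. The norm of the same sum over $(T,\infty)$ is at most $\sqrt K\,|b|\,e^{-K^4T/2}$. After enlarging $K_0$, we obtain

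$$
\Big\|\sum_{j=1}^Kb_jp_j\Big\|_{L^2(0,T)}\ge\frac{\Delta_K|b|}{2\sqrt K}.\tag{5.3}
$$

**Step 3.** We define $\sigma=\sum_i\sigma_i\phi_i$ by $\sigma_i\ge0$ and

$$
\sigma_i^2=\lambda_i^{-\gamma}\sum_{K\ge K_0:\ i\in E_K}K^{-3}.
$$

Then $\|\sigma\|_\gamma^2=\sum_{K\ge K_0}K^{-2}\le1$. For $v=\sum_{i\in E_K}v_i\phi_i$, estimate (5.3) gives

$$
\operatorname{Var}\langle y(T),v\rangle=\Big\|\sum_{i\in E_K}v_i\sigma_ie^{-\lambda_is}\Big\|_{L^2(0,T)}^2\ge\frac{\Delta_K^2}{4K^4}\|v\|^2 .
$$

The min–max principle proves the claim for $K\ge K_0$. The remaining cases follow from the monotonicity of $s_K$. ∎

*Proof of Theorem 5.1.* **Step 1.** We prove (i). Fix $\kappa>2/\pi^2$ and a large integer $L$. Let $V_l$ be as in Lemma 5.1, and put $J_l=\dim V_l$. Choose a basis $h_1,\dots,h_{J_L}$ of $V_L$ whose first $J_l$ elements span $V_l$, for each $l$. Set

$$
w_j=e^{-2(L-l)}\qquad\text{for }J_{l-1}<j\le J_l,\quad l=1,\dots,L.
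$$

If $r\ge e^{-2(L-l)}$, then $\mathcal P_r(t;\mathbb R)$ contains the constants and all integrals $\int_0^th\,dW$ with $h\in V_l$. Applying Lemma 5.1 to each mode of $y(t)$ gives

$$\mathsf d_{r,t}(y(t))^2\le\mathcal Ce^{-2l}\|\sigma\|_\gamma^2.$$

For $l=0$, this bound holds for all $r\ge0$. Consequently,

$$
[y(t)]_t^2\le\mathcal C\int_0^1\min\{1,e^{-2L}/r\}\,dr+\mathcal Ce^{-2L}\le\mathcal CLe^{-2L},\qquad t\le T.
$$

By Lemma 3.2, $[\xi]_T^2\le2[y(T)]_T^2$. By (3.2), $\mathbb E\|\xi-\xi^\pi\|^2\le\lambda_{n+1}^{-1}+2[\xi]_T^2$. By (2.7), $|f|$ is bounded uniformly on $\mathcal D_\gamma$.

Take $N=\lceil e^{2L}\rceil$, and let $n$ be the least integer with $\lambda_{n+1}\ge e^{2L}$. Weyl's law gives $\log n=O(L)$. Theorem 4.2(i) now yields

$$\|U-U^\pi\|_{\mathcal E}^2\le\mathcal CLe^{-2L}.$$

The right side is at most $\varepsilon^2$ for some $L=(1+o(1))\log(1/\varepsilon)$.

Let $m$ be the number of multi-indices with $\alpha\cdot w\le1$. Both $\dim\mathbb H$ and $\dim\mathbb U$ are at most $(N+1)nm$. Since $m\le\prod_j(1+1/w_j)$, summation by parts gives

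$$
\log m\le\sum_{l=1}^L(J_l-J_{l-1})\big(2(L-l)+1\big)=2\sum_{l=1}^{L-1}J_l+J_L\le\frac{\kappa L^3}{3\vartheta}+\mathcal C_\kappa L^2 .
$$

Letting $\kappa\downarrow2/\pi^2$ sufficiently slowly as $\varepsilon\downarrow0$ proves (i).

**Step 2.** We prove (ii). Take $\sigma$ from Lemma 5.2. Let $U$ and $\widetilde U$ be the solutions for two terminal values $\xi$ and $\tilde\xi$ with values in $\mathbb R\phi_1$. Subtract the equations for the first Fourier coefficient, integrate over $[t,T]$, take norms in $L^2(\Omega)$, and average over $t$. Since $F$ is Lipschitz, this gives a constant $C_1$ with

$$
\big(\mathbb E\|\xi-\tilde\xi\|^2\big)^{1/2}\le C_1|U-\widetilde U|.\tag{5.4}
$$

Put $L=\log(1/\varepsilon)$, $K=\lfloor L^2/(\pi^2\vartheta)\rfloor$ and $\rho=2C_1\varepsilon$, and let

$$\mathcal A=\big\{\alpha\in\mathbb N_0^K\ \big|\ \alpha_j\le s_j^2/(K\rho^2)\text{ for all }j\big\}.$$

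Let $v_j$ be orthonormal eigenvectors of the covariance of $y(T)$, corresponding to the $s_j^2$. For $b\in\mathbb R^{\mathcal A}$ with $|b|=\rho$, define

$$
g_b(x)=\sum_{\alpha\in\mathcal A}b_\alpha\prod_{j=1}^K\mathsf H_{\alpha_j}\Big(\frac{\langle x-\mathbb Ey(T),v_j\rangle}{s_j}\Big)\phi_1 .
$$

Orthonormality and the relation $\mathsf H_m'=\sqrt m\,\mathsf H_{m-1}$ give

$$
\mathbb E\|g_b(y(T))\|_1^2=\lambda_1\rho^2,\qquad\mathbb E\|g_b'(y(T))\|_{\mathcal L(H)}^2=\sum_\alpha b_\alpha^2\sum_{j=1}^K\frac{\alpha_j}{s_j^2}\le1 .
$$

So $(\sigma,g_b)\in\mathcal D_\gamma$ for small $\varepsilon$. The corresponding solution $U_b$ depends continuously on $b$, by (2.6).

Suppose that $\dim\mathbb Y<\#\mathcal A$. We use the Borsuk–Ulam theorem, as in DeVore, Howard and Micchelli (1989). It provides $b$ on the sphere such that $U_b$ and $U_{-b}$ have the same orthogonal projection onto $\mathbb Y$. Then $|U_b-U_{-b}|\le2\varepsilon$, and (5.4) gives $2\rho\le2C_1\varepsilon=\rho$, which is impossible.

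Therefore $\dim\mathbb Y\ge\#\mathcal A\ge\prod_{j\le K}s_j^2/(K\rho^2)$. By Lemma 5.2,

$$
\log\dim\mathbb Y\ge\sum_{j=1}^K\big(2L-2\pi\sqrt{\vartheta j}\,\big)-\mathcal CK\log K=\frac{2L^3}{3\pi^2\vartheta}-O(L^2\log L).
$$

**Step 3.** We prove (iii). Take $\sigma=\lambda_1^{-\gamma/2}\phi_1$, and write $\langle y(T)-\mathbb Ey(T),\phi_1\rangle=sG$, with $s>0$ and $G$ standard normal. Put $c_0=\min\{s,\lambda_1^{-1/2}\}$. For every $m\ge1$, the terminal value

$$\xi_m=c_0m^{-1/2}\mathsf H_m(G)\phi_1$$

comes from a pair in $\mathcal D_\gamma$. Letting $t\uparrow T$ in the hypothesis shows that $\xi_m$ is within $\varepsilon$, in $L^2(\Omega;H)$, of a polynomial of degree at most $M$ in the first $N-1$ Brownian increments.

The variable $\xi_{M+1}$ is orthogonal to all such polynomials, so $\varepsilon^2\ge c_0^2/(M+1)$. For $\xi_1$, concavity gives

$$
\varepsilon^2\ge c_0^2\,\mathbb E|G-\mathbb E_{T-\tau}G|^2=c_0^2\,\frac{1-e^{-2\lambda_1\tau}}{1-e^{-2\lambda_1T}}\ge\frac{c_0^2}N .
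$$

Thus the dimension is at least $\binom{N-1+M}{M}\ge2^{\min\{N-1,M\}}\ge2^{c_0^2\varepsilon^{-2}-1}$. ∎

**Remark 5.1.** The constant $c_\gamma$ does not depend on the domain, the space dimension, the time horizon or the generator. The lower bound uses polynomial functions $g$. We do not claim that $c_\gamma$ is also optimal for the subclass of Lipschitz functions alone.
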